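# CONVERGENCE RATES FOR GENERALIZED PENALTY METHODS, WITH A SHARP SMOOTHNESS THRESHOLD FOR VANISHING GRADIENT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer proved that generalized penalty methods for strongly convex problems with pointwise inequality constraints converge without a constraint qualification. Under the same hypotheses we bound the error a priori by means of the optimal value of a relaxed problem. We then estimate this value for the control of the Poisson equation in a bounded convex or smooth domain of $\mathbb R^d$, $d\ge2$. The reference control is regular, control and state have positive Lipschitz upper bounds, and the gradient of the state has a nonnegative bound of Hölder smoothness $s\ge1$. This bound may vanish on any closed set, so that Slater's condition may fail. We obtain an algebraic rate if $s>d-1$ or if the bound is semialgebraic. For $s=d-1$ we obtain a logarithmic rate (doubly logarithmic if $d=2$), and the quadratic and exponential penalties need not have an algebraic one. For $s<d-1$, every method whose penalty functions are real-valued and tend to zero at the origin can converge arbitrarily slowly. For $s>d-1$ and $s\ge3$, the worst-case exponent of the objective error of the exponential penalty is exactly $1-(d-1)/s$.

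**Key words.** Pointwise constraints, penalty methods, Slater condition, gradient constraints, convergence rates, Sard's theorem.

**AMS subject classifications.** 49M30, 49K40, 90C31, 90C48

## 1. Introduction

We study how fast penalty methods approach the solution of

$$(P)\qquad \min_{z\in Z}J(z)\quad\text{subject to}\quad Ez=0,\qquad g_i(z)\le\varphi_i\ \text{ a.e. in }\Omega_i,\quad i=1,\dots,m.$$

Here $Z$ is a Hilbert space, $E$ is a bounded linear operator with kernel $Z_E$, and $(\Omega_i,\mu_i)$ are finite measure spaces. Further, $g_i:Z\to L^{r_i}(\Omega_i)$ and $\varphi_i\in L^{r_i}(\Omega_i)$ with $r_i\ge1$. Our standing hypotheses are those of Gfrerer [9].

(P1) Some point $z_f$ is feasible.

(P2) $J$ is real-valued, convex and lower semicontinuous on $Z_E$.

(P3) $J$ is strongly convex on $Z_E$ with modulus $\alpha>0$.

(P4) On $Z_E$ each $g_i$ is convex for the pointwise a.e. order, and its preimages of closed convex sets are closed.

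Then $(P)$ has a unique solution $\bar z$. The model problem of [9] is also our main concern.

**Example 1.** With $Z=H_0^1(\Omega)\times L^2(\Omega)$ and $\beta>0$, consider

$$\begin{aligned}\min_{z=(y,u)}\ &J(z)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\beta2\|u-u_d\|_{L^2}^2\\ \text{subject to }\ &-\Delta y=u,\qquad u\le\varphi_u,\qquad y\le\varphi_y,\qquad|\nabla y|\le\varphi_g\quad\text{in }\Omega.\end{aligned}$$

For $s\ge1$ let $\mathcal C^s=C^{k,s-k}(\mathbb R^d)$ with $k=\lceil s\rceil-1$, all derivatives of order $0,\dots,k$ being bounded. In particular, $\mathcal C^1$ consists of the bounded Lipschitz functions. We use the following assumptions.

(E1) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $y_d\in L^2(\Omega)$ and $u_d\in H^2(\Omega)\cap H_0^1(\Omega)$.

(E2) $\varphi_u$ and $\varphi_y$ are Lipschitz and bounded below by some $c_0>0$.

(E3) $\varphi_g\in\mathcal C^s$ and $\varphi_g\ge0$ on $\mathbb R^d$.

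(E4) $\Omega$ is convex or has a $C^\infty$ boundary.

Nothing is assumed about the zero set of $\varphi_g$. A single zero in $\overline\Omega$ rules out a Slater point.

The main theorem of [9] (Theorem 2.1 with Corollary 2.7) gives strong convergence for a large class of penalty and barrier methods, but no rate. The error estimate [9, Theorem 3.3] contains the distance from the penalized solution to the feasible set, and that distance is not estimated. A priori rates are known for state constraints [10], [11] and for gradient constraints [17], [21]; see [1] for recent work on barrier methods. These works concern problems with a strictly feasible point or with Lagrange multipliers. To our knowledge no rate was known for a vanishing gradient bound, not even for the second numerical test problem in [9].

We first make the convergence theorem quantitative, under unchanged hypotheses. The estimate involves a number $e_q\to0$ which depends only on the penalty functions. For the quadratic penalty with parameter $\gamma$ it equals $\gamma^{-1/2}$. For Example 1 under (E1)–(E4) we then prove the following.

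1. If $s>d-1$, or if $\varphi_g$ is semialgebraic, the error is bounded by a positive power of $e_q$. This covers the test problem just mentioned.
2. If $s=d-1$, the error is bounded by a negative power of $|\ln e_q|$ for $d\ge3$, and of $\ln|\ln e_q|$ for $d=2$. For the quadratic and exponential penalties, among others, it can exceed a negative power of $|\ln e_q|$ along a sequence.
3. If $s<d-1$, convergence can be arbitrarily slow for every method whose penalty functions are real-valued and tend to zero at the origin. The same happens with $C^\infty$ bounds if (E2) is weakened to $\varphi_u,\varphi_y\ge0$.

For $s>d-1$ and $s\ge3$ we also find the exact worst-case exponent of the objective error of the exponential penalty. We do not determine the optimal exponents for $s<3$, for the error in norm, or in the logarithmic rates. In particular, a gap between a logarithm and an iterated logarithm remains for $d=2$, $s=1$.

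The use of a perturbed optimal value is classical [2], and the main work lies in estimating it. The threshold $d-1$ comes from Sard's theorem and Whitney's example [20]. Its closest precedent is in weak KAM theory: a $C^1$ function with $|\nabla y|^2\le U\in C^{2d-2}$ maps $\{U=0\}$ to a null set (Sorrentino [18], see also Fathi, Figalli and Rifford [7]), and Mather's examples [13] show that the smoothness is needed. Those results give no rates and involve no constraint on second derivatives.

Our estimate of near-critical values follows Yomdin's method [22], combined at the endpoint with a square function estimate of Dorronsoro's type [6]. Flattening a function near its critical values by composition is also a known device, see e.g. [5]. Here the flattening has to preserve the pointwise bound on $-\Delta y$ and, up to a small error, the norm $\|\Delta y\|_{L^2}$. We achieve this with a Coifman–Rochberg weight [3], mollified on a variable scale of the kind used by Fefferman and Phong [8].

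Section 2 treats the general problem $(P)$. Section 3 contains the upper bounds for Example 1, and section 4 the lower bounds. The letters $c,C$ denote positive constants that may depend on the problem data.

## 2. Generalized penalty methods and relaxed problems

A generalized penalty method [9] consists of a parameter $q\to\bar q$ and functions $\psi_{i,q}:\mathbb R\to\mathbb R\cup\{\infty\}$. It replaces $(P)$ by

$$(P_q)\qquad\min_{z\in Z_E}J(z)+\Psi_q(z),\qquad\Psi_q(z)=\sum_{i=1}^m\int_{\Omega_i}\psi_{i,q}(g_i(z)-\varphi_i)\,d\mu_i .$$

The hypotheses on the method are as follows.

(Q1) $\psi_{i,q}$ is convex, lower semicontinuous, nondecreasing, and finite on $(-\infty,0)$.

(Q2) As $q\to\bar q$, $\psi_{i,q}(t)$ tends to $0$ for $t<0$ and to $\infty$ for $t>0$.

(PQ1) For each $i$ there is $\delta_i\in[0,1]$ with $g_i(z_f)\le\varphi_i-\delta_i$. If $\delta_i=0$, then $\psi_{i,q}(0)$ is finite and tends to $0$.

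By [9, Corollary 2.7], $(P_q)$ then has a unique solution $\bar z_q$. Adding constants to the $\psi_{i,q}$ does not change it. We normalize $\psi_{i,q}(-2)=0$ and define

$$e_q=\inf\{t\in(0,1]:\ \psi_{i,q}(-\delta_it)\le t\ \text{ and }\ \psi_{i,q}(t)\ge1\ \text{ for all }i\}.$$

Both conditions persist when $t$ increases, and $e_q\to0$ by (Q2) and (PQ1). We measure the error by

$$\operatorname{err}_q=\|\bar z_q-\bar z\|_Z^2+|J(\bar z_q)-J(\bar z)|.$$

For $1\le p\le\infty$ and $\epsilon\ge0$ put

$$v_p(z)=\max_i\|(g_i(z)-\varphi_i)^+\|_{L^p(\Omega_i)},\qquad\omega_p(\epsilon)=J(\bar z)-\inf\{J(z):z\in Z_E,\ v_p(z)\le\epsilon\}.$$

The function $\omega_p$ is finite, nondecreasing and concave, with $\omega_p(0)=0$. Hence $\omega_p(C\epsilon)\le C\omega_p(\epsilon)$ for $C\ge1$.

**THEOREM 2.1.** *Assume (P1)–(P4), (Q1), (Q2) and (PQ1). Then $\omega_1(\epsilon)\to0$ as $\epsilon\downarrow0$, and for $e_q<1/8$ we have*

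$$\operatorname{err}_q\le C\big(\omega_1(e_q)+e_q\big).\tag{2.1}$$

*If in addition $\epsilon\ge0$ satisfies $\psi_{i,q}(\epsilon)\le2e_q$ for all $i$, then*

$$\omega_\infty(\epsilon)-Ce_q\le J(\bar z)-J(\bar z_q)\le C\|\bar z_q-\bar z\|_Z.\tag{2.2}$$

*Proof.* The functional $J$ is continuous and subdifferentiable on $Z_E$, and $J(z)\ge\frac\alpha4\|z\|^2-C$. The sets $\{v_1\le\epsilon\}$ are closed and convex by (P4). If $\omega_1(1/n)>c>0$ for all $n$, there would be a bounded sequence with $v_1(z_n)\le1/n$ and $J(z_n)\le J(\bar z)-c$. A weak limit point would be feasible and better than $\bar z$. Hence $\omega_1$ is continuous at $0$, and by concavity on $[0,\infty)$.

Suppose that $z\in Z_E$, $v_p(z)\le\epsilon$ and $J(z)\le J(\bar z)+\eta$ with $\eta\ge0$. The midpoint $z'$ of $z$ and $\bar z$ satisfies $v_p(z')\le\epsilon$. By (P3),

$$\tfrac\alpha4\|z-\bar z\|^2\le J(z)+J(\bar z)-2J(z')\le\eta+2\omega_p(\epsilon).$$

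Consequently

$$\|z-\bar z\|^2+|J(z)-J(\bar z)|\le C(\omega_p(\epsilon)+\eta).\tag{2.3}$$

Fix $t\in(e_q,1/8]$ and $b_i\in\partial\psi_{i,q}(-2)$. Then $0\le b_i\le\psi_{i,q}(-1)\le t$. The convex function $\hat\psi_i(\tau)=\psi_{i,q}(\tau)-b_i(\tau+2)$ is nonnegative, with $\hat\psi_i(-\delta_it)\le1/8$ and $\hat\psi_i(t)\ge5/8$. To the right of $t$ its slope is therefore at least $1/(4t)$, so

$$\tau^+\le t+4t\hat\psi_i(\tau)\qquad\text{for all }\tau\in\mathbb R.\tag{2.4}$$

By (P4), $z\mapsto\int g_i(z)\,d\mu_i$ has a continuous affine minorant on $Z_E$. Thus

$$\Psi_q(z)\ge\sum_i\int\hat\psi_i(g_i(z)-\varphi_i)\,d\mu_i-Ct(1+\|z\|).\tag{2.5}$$

At $(1-t)\bar z+tz_f$ the objective of $(P_q)$ is at most $J(\bar z)+Ct$. With (2.5) and the quadratic growth of $J$ this gives

$$\|\bar z_q\|\le C,\qquad J(\bar z_q)\le J(\bar z)+Ct,\qquad\int\hat\psi_i(g_i(\bar z_q)-\varphi_i)\,d\mu_i\le C.$$

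Now $v_1(\bar z_q)\le Ct$ by (2.4). We apply (2.3) and let $t\downarrow e_q$ to obtain (2.1).

Finally, (2.5) gives $\Psi_q(\bar z_q)\ge-Ce_q$, while $\Psi_q(z)\le Ce_q$ whenever $v_\infty(z)\le\epsilon$. For such $z\in Z_E$ we get $J(\bar z_q)\le J(z)+Ce_q$, which is the first inequality in (2.2). The second is the subgradient inequality at $\bar z$. □

We call a method *finite* if all $\psi_{i,q}$ are real-valued and $\psi_{i,q}(0)\to0$. In that case we take $\delta_i=0$. For $q$ near $\bar q$, continuity gives $\psi_{i,q}(0)\le e_q$ and $e_q>0$. The largest $\epsilon$ admissible in (2.2), denoted by $\check e_q$, then satisfies $0<\check e_q\le e_q$. A finite method is *of power type* if $\check e_q\ge e_q^N$ for some $N$ and all $q$ near $\bar q$. The following methods, written without the normalizing constant, are of power type.

1. The *quadratic penalty* $\gamma(t^+)^2$, $\gamma\to\infty$, has $e_q=\gamma^{-1/2}$ and $\check e_q=\sqrt2\,\gamma^{-3/4}$.
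2. The *exponential penalty* $\kappa\exp(t/\kappa)$, $\kappa\to0$, has $e_q\asymp\kappa|\ln\kappa|$ and $\check e_q\ge\kappa$.
3. The *logarithmic-quadratic penalty* of [9], with both parameters equal to $\kappa\to0$, is $-\kappa\ln(-t)$ for $t\le-\kappa$, continued by its quadratic Taylor polynomial. It has $e_q\asymp\kappa^{1/2}$ and $\check e_q\ge\kappa$.

## 3. Error estimates for the control problem

From now on we consider Example 1. Set

$$a_s=\min\Big\{1,\frac{2(s-1)}{s+1}\Big\},\qquad\theta_s=a_s\Big(1-\frac{d-1}s\Big).$$

**THEOREM 3.1.** *Assume (E1)–(E3). Then $\omega_\infty(\epsilon)\le CR(\epsilon)$ for small $\epsilon>0$ in each of the following cases:*

*(a) $s>d-1$, and $R(\epsilon)=\epsilon^\theta$ with any $\theta\in(0,\theta_s)$;*

*(b) $s=1$, $\varphi_g$ is semialgebraic, and $R(\epsilon)=\epsilon^\theta$ with some $\theta\in(0,1)$ depending on the data;*

*(c) $s=d-1\ge2$, and $R(\epsilon)=|\ln\epsilon|^{-1/(2d+4)}$;*

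*(d) $s=1$, $d=2$, and $R(\epsilon)=1/\ln|\ln\epsilon|$.*

*If (E4) holds as well, then $\omega_p(\epsilon)\le C_pR(\epsilon^{p/(p+d)})$ for $1\le p<\infty$ and small $\epsilon$.*

On $Z_E$ we have $\int u_du=-\int y\,\Delta u_d$. Replacing $y_d$ by $y_d-\beta\Delta u_d$, we may therefore assume $u_d=0$. Fix $\epsilon\in(0,1]$ and write

$$b=\varphi_g+\epsilon .$$

All constants below are independent of $\epsilon$. We shall correct a state with $|\nabla y|\le b$ by passing to $y-U(y,\rho)$. The next three lemmas construct the scale $\rho$, measure the set of values on which $y$ must be flattened, and construct $U$.

**LEMMA 3.2.** *Let $\lambda=\min\{1-1/s,1/2\}$. There is a smooth function $\rho$ on $\mathbb R^d$ with*

$$cb^{2-\lambda}\le\rho\le Cb^{1+1/s},\qquad|\nabla\rho|\le b/2,\qquad|D^2\rho|\le Cb^2/\rho.\tag{3.1}$$

*If $s>1$ and $0<a<a_s$, then*

$$\int_\Omega b^4\rho^{-2-a}\,dx\le C_a.\tag{3.2}$$

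*Proof.* Let $\nu=\min\{s,3\}$. Put $G=b^{1-2/\nu}$ if $\nu\le2$, and $G=b^{1-2/\nu}+|D^2b|$ if $\nu>2$. Let $\ell=(b/G)^{1/2}$. Then $cb^{1-\lambda}\le\ell\le b^{1/\nu}$.

We claim that

$$|b(x')-b(x)|\le Cb(x)\,|x'-x|/\ell(x)\qquad\text{for }|x'-x|\le\ell(x).$$

For $\nu=1$ this is Lipschitz continuity. For $\nu>1$, Taylor's formula gives this bound for $b(x')-b(x)-\nabla b(x)\cdot(x'-x)$. Since $b(x')\ge0$, it follows that $|\nabla b|\le Cb/\ell$, which proves the claim.

If $\nu>2$, we also have $|D^2b(x')-D^2b(x)|\le CG(x)(|x'-x|/\ell(x))^{\nu-2}$. Thus, for a small fixed $c$, the functions $b$, $G$ and $\ell$ stay within a factor $2$ of their values at $x$ on the ball $B(x,c\ell(x))$.

For such a slowly varying scale there is a smooth partition of unity $(\chi_j)$, subordinate to balls $B(x_j,c\ell(x_j))$ of bounded overlap, with $|D^k\chi_j|\le C_k\ell(x_j)^{-k}$ [12, §1.4]. Set

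$$\rho=c_1\sum_jb(x_j)\ell(x_j)\chi_j .$$

Then $\rho\asymp b\ell$, and (3.1) holds if $c_1$ is small.

The integrand in (3.2) is comparable to $b^{-\sigma}G^{1+a/2}$, where $\sigma=3a/2-1<1/2$. Note that $a_s=2(\nu-1)/(\nu+1)$. For $\nu\le2$ this expression equals $b^{2-a-(2+a)/\nu}$, which is bounded. For $\nu>2$ the function $G$ is bounded, so we may assume $\sigma>0$. The condition $a<a_s$ means $1+a/2>\sigma\nu/(\nu-2)$. Hence the integrand is at most

$$C+C\big(|D^2b|^{\nu/(\nu-2)}/b\big)^\sigma .$$

The norm of the Hessian is controlled by the second derivatives in finitely many fixed directions. By Fubini's theorem it suffices to bound the integral of $(|g''|^{\nu/(\nu-2)}/g)^\sigma$ over a segment of bounded length, where $g$ is the restriction of $b$ to a line.

A point at which $|g''|=t>0$ is the center of an interval $I$ of length $ct^{1/(\nu-2)}$ on which $t/2\le|g''|\le2t$. Since $g\ge0$, we have $|\{g\le\mu\}\cap I|\le C\sqrt{\mu/t}$ for all $\mu>0$. As $\sigma<1/2$, this gives

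$$\int_Ig^{-\sigma}\le C|I|\,(t|I|^2)^{-\sigma}\le C|I|\,t^{-\sigma\nu/(\nu-2)}.$$

So $I$ contributes at most $C|I|$. A subcover of bounded overlap finishes the proof. □

Now let $y\in H_0^1(\Omega)$ satisfy $|\nabla y|\le b$. Extended by zero, $y$ is Lipschitz on $\mathbb R^d$, and $\|y\|_\infty\le C$. Since $b$ is continuous, mollification shows that the increment of $y$ along a rectifiable path is at most the integral of $b$ along it. Define

$$B_\delta=\bigcup\big\{(y(x)-\rho(x),\,y(x)+\rho(x)):\ x\in\Omega,\ b(x)\le\delta\big\}.$$

Clearly $|B_\delta|\le C$ for all $\delta$. Let $\Lambda(\delta)$ be $\delta^{1-(d-1)/s}$ in case (a), $\delta^{1/2}$ in case (b), and $|\ln\delta|^{-1/(d+2)}$ in cases (c) and (d).

**LEMMA 3.3.** *For $0<\delta\le1/2$ we have $|B_\delta|\le C\Lambda(\delta)$, with $C$ independent of $y$.*

*Proof.* We use the following fact [22, Chapter 4]. Let $S$ be a semialgebraic subset of a cube of side $h$, defined by at most $k$ polynomials of degree at most $k$. Then $S$ has at most $N=N(d,k)$ connected components, and two points of one component are joined in $S$ by a path of length at most $Nh$.

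In case (b) we apply this to the sets $\{b\le\delta\}$ in a fixed cube containing $\Omega$. Their complexity is bounded independently of $\delta$ and $\epsilon$, so $|B_\delta|\le C\delta$.

In the other cases let $\delta^{1/s}\le h\le1$, and let $Q$ run through the $O(h^{-d})$ closed grid cubes of side $h$ which meet $\Omega$. Let $P_Q$ be a polynomial of degree at most $s$, and $E_Q=\|b-P_Q\|_{L^\infty(Q)}$. Within $Q$,

$$\{b\le\delta\}\subset\{P_Q\le\delta+E_Q\}\subset\{b\le\delta+2E_Q\}.$$

Thus $y$ maps the middle set into $N$ intervals of length $Nh(\delta+2E_Q)$. Moreover $\rho\le C\delta h$ on $\{b\le\delta\}$. Therefore

$$|B_\delta|\le C\delta h^{1-d}+Ch\sum_QE_Q.\tag{3.3}$$

Taylor polynomials give $E_Q\le Ch^s$, and $h=\delta^{1/s}$ settles case (a).

Let $s=d-1$, and take for $P_Q$ the $L^2(Q)$ projection of $b$ onto the polynomials of degree at most $s$. Let $f_Q$ be $h^{-s}(b-P_Q)$, transplanted to the unit cube. Subtracting a Taylor polynomial from $b$ shows that $f_Q$ is uniformly bounded in $W^{1,\infty}$. Hence $\|f_Q\|_\infty^{d+2}\le C\|f_Q\|_2^2$, and Hölder's inequality gives

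$$h\sum_QE_Q=h^d\sum_Q\|f_Q\|_\infty\le CD(h)^{1/(d+2)},\qquad D(h):=h^{-2s}\sum_Q\|b-P_Q\|_{L^2(Q)}^2 .$$

Multiplying $\varphi_g$ by a fixed cutoff, we obtain $g\in H^s(\mathbb R^d)$ which equals $b-\epsilon$ on all these cubes. Split $g$ at frequency $1/h$ and apply the Bramble–Hilbert lemma to the low-frequency part. This yields

$$D(h)\le C\int|\xi|^{2s}|\hat g(\xi)|^2\min\{(h|\xi|)^2,(h|\xi|)^{-2s}\}\,d\xi .$$

It follows that $\sum_{j\ge0}D(2^{-j})\le C$. Some dyadic $h\in[\delta^{1/(2s)},1]$ therefore has $D(h)\le C/|\ln\delta|$. For this $h$ the first term in (3.3) is at most $C\delta^{1/2}$. □

**LEMMA 3.4.** *Let $0<a\le\bar a<1$, and let $f:\mathbb R\to[0,1]$ be even and integrable with $F=\int f>0$. There is a smooth function $U(t,r)$ on $\mathbb R\times(0,\infty)$ with $U(0,r)=0$ and the following properties, where $C$ depends only on $\bar a$.*

*(i) $0<U_t\le1$, $|U_r|\le U_t$, and $U_t(t,r)\ge\operatorname{ess\,inf}_{(t-r,t+r)}f$. If this infimum is $1$, then $U_r$ and $D^2U$ vanish at $(t,r)$.*

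*(ii) $|U_r|+r|D^2U|\le CaU_t$.*

*(iii) $U_t\le C(F/r)^a$ and $|U|\le CF^a(|t|+r)^{1-a}$.*

*Proof.* Let $g$ be the uncentered Hardy–Littlewood maximal function of $f^{1/a}$, and let $w=g^a$. Then $w$ is even and positive, and $f\le w\le1$ a.e. There is $K=K(\bar a)\ge1$ such that for every interval $I$

$$\frac1{|I|}\int_Ig^{\bar a}\le K\min\big\{\operatorname{ess\,inf}_Ig^{\bar a},\ (F/|I|)^{\bar a}\big\}.$$

The first bound is the theorem of Coifman and Rochberg [3]. The second follows from the weak $(1,1)$ inequality and $\int f^{1/a}\le F$. Write $w_I=\operatorname{ess\,inf}_Iw$. Jensen's inequality and $K^{a/\bar a}\le1+Ca$ give

$$\frac1{|I|}\int_I(w-w_I)\le Caw_I,\qquad\frac1{|I|}\int_Iw\le C(F/|I|)^a.\tag{3.4}$$

Fix an even smooth probability density $\eta$ supported in $(-1,1)$, and put

$$U(t,r)=\int\eta(\sigma)\int_0^{t-r\sigma}w(\tau)\,d\tau\,d\sigma .$$

Then $U$ is odd in $t$, and

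$$U_t=\int\eta(\sigma)w(t-r\sigma)\,d\sigma,\qquad U_r=-\int\sigma\eta(\sigma)w(t-r\sigma)\,d\sigma .$$

Let $I=(t-r,t+r)$. Then $U_t\ge w_I$. Further, $U_r$ and the entries of $rD^2U$ are integrals of $w$ against kernels supported in $I$ and bounded by $C/r$. These kernels annihilate constants, because a constant $w$ would give $U=wt$. We may thus replace $w$ by $w-w_I$ in them. All assertions now follow from these formulas and (3.4). □

*Proof of Theorem 3.1 for $\omega_\infty$.* Let $z=(y,u)\in Z_E$ with $v_\infty(z)\le\epsilon$. Define

$$f(t)=\sup\big\{\min\{1,2\epsilon/b(x)\}:\ x\in\Omega,\ \big||t|-|y(x)|\big|<\rho(x)\big\},$$

with $\sup\emptyset=0$. This function is even, lower semicontinuous and not identically zero. Since $\{f>\tau\}\subset B_{2\epsilon/\tau}\cup(-B_{2\epsilon/\tau})$, Lemma 3.3 gives

$$F=\int f\le2\int_0^1|B_{2\epsilon/\tau}|\,d\tau\le C\Lambda(\epsilon)\tag{3.5}$$

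for small $\epsilon$. In the logarithmic cases one splits the integral at $\tau=\sqrt\epsilon$.

Take $U$ from Lemma 3.4, with $\bar a=a<a_s$ if $s>1$, and with $\bar a=1/2$ if $s=1$. Set

$$\tilde y=y-U(y,\rho),\qquad W=U_t(y,\rho).$$

The function $\tilde y$ is Lipschitz and lies between $0$ and $y$. Hence $\tilde y\in H_0^1(\Omega)$ and $\tilde y\le\varphi_y+\epsilon$. By (iii), $\|\tilde y-y\|_\infty\le CF^a$. Since $y\in H^2_{\rm loc}(\Omega)$, the chain rule gives

$$\nabla\tilde y=(1-W)\nabla y-U_r\nabla\rho,\qquad\tilde u:=-\Delta\tilde y=(1-W)u+\xi,$$

where

$$\xi=U_{tt}|\nabla y|^2+2U_{tr}\nabla y\cdot\nabla\rho+U_{rr}|\nabla\rho|^2+U_r\Delta\rho .$$

By (ii) and (3.1),

$$|\xi|\le CaWb^2/\rho\le C_1aWb^\lambda.\tag{3.6}$$

In particular, $\tilde z=(\tilde y,\tilde u)\in Z_E$.

Consider first the gradient constraint. Where $b\le2\epsilon$, property (i) gives $\nabla\tilde y=0$ and $\tilde u=0$. Elsewhere $W\ge2\epsilon/b$, and so

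$$|\nabla\tilde y|\le(1-W)b+Wb/2\le b-\epsilon=\varphi_g .$$

Thus $\tilde y$ satisfies the gradient constraint exactly.

For the control, (3.6) gives

$$\tilde u\le\varphi_u+\epsilon+W(C_1ab^\lambda-c_0).$$

If $s=1$, we require $a\le c_0/C_1$, so that the last term is nonpositive. If $s>1$, that term is positive only where $b\ge c$. There $\rho\ge c$ and hence $W\le CF^a$. In both cases $\tilde u\le\varphi_u+\epsilon+CF^a$. By (E2), the point

$$\hat z=\big(1+C(\epsilon+F^a)\big)^{-1}\tilde z$$

is feasible for a suitable $C$.

To estimate the cost, note that $\tilde u$ is a convex combination of $u$ and $\xi/W$. Therefore

$$\tilde u^2\le u^2+\xi^2/W\le u^2+Ca^2Wb^4\rho^{-2}.$$

Also $\tilde u=0$ outside $\Omega_+=\Omega\cap\{\varphi_g>0\}$. Since $u_d=0$ and $\|y\|_\infty\le C$, we obtain

$$J(\bar z)-J(z)\le J(\hat z)-J(z)\le C\Big(\epsilon+F^a+a^2\int_{\Omega_+}Wb^4\rho^{-2}\,dx\Big).\tag{3.7}$$

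If $s>1$, the integral is at most $CF^a$ by (iii) and (3.2). With (3.5) this proves (a), and the choice $a=1/2$ proves (c).

If $s=1$, then $\rho\asymp b^2$, and the integrand is at most $C\min\{1,F^a\varphi_g^{-2a}\}$. In case (b) there is a nonzero polynomial $\Pi$ with $\Pi(x,\varphi_g(x))=0$ on $\Omega_+$. After dividing by a power of the last variable, we may assume $\Pi(\cdot,0)\not\equiv0$. Then $|\Pi(x,0)|\le C\varphi_g(x)$ on $\Omega_+$. Small negative powers of the modulus of a nonzero polynomial are locally integrable. So for a small fixed $a$ the integral is again at most $CF^a$, which proves (b).

In case (d), the right-hand side of (3.7) is at most $C(\epsilon+|\ln\epsilon|^{-a/4}+a^2)$, with $C$ independent of small $a$. We choose $a=(\ln|\ln\epsilon|)^{-1/2}$. □

To pass from integral to uniform violations of the constraints we use the Dirichlet heat semigroup $P_t$ of $\Omega$. The domination of $|\nabla P_ty|$ used below is of a known type; see [16] for convex sets.

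**LEMMA 3.5.** *Assume (E4). For $y\in H_0^1(\Omega)$, a bounded Lipschitz function $\phi\ge0$ on $\mathbb R^d$, and $0<t\le1$,*

$$|\nabla P_ty|\le\phi+C\sqrt t\,\|\phi\|_{\mathcal C^1}+Ct^{-d/2}\|(|\nabla y|-\phi)^+\|_{L^1(\Omega)} .$$

*Proof.* By density we may take $y\in C_c^\infty(\Omega)$. Suppose first that $\partial\Omega$ is smooth, with outer normal $n$. Let $H$ be the sum of its principal curvatures, and choose $H_0\ge0$ with $H\ge-H_0$.

The function $v=P_ty$ is smooth up to the boundary. There $\nabla v=v_nn$ and $0=\Delta v=v_{nn}+Hv_n$, so $\partial_n|\nabla v|^2=-2H|\nabla v|^2$. For $\sigma>0$, the function $\zeta=(|\nabla v|^2+\sigma^2)^{1/2}$ is thus a subsolution of the heat equation with $\partial_n\zeta\le H_0\zeta$. Comparison and $\sigma\to0$ give

$$|\nabla v|\le N_t|\nabla y|,$$

where $N_t$ is the heat semigroup for the boundary condition $\partial_n\zeta=H_0\zeta$. It therefore suffices to show that

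$$\|N_t\|_{L^1\to L^\infty}\le Ct^{-d/2},\qquad N_t1\le1+C\sqrt t,\qquad\big(N_t|\cdot-x|\big)(x)\le C\sqrt t.\tag{3.8}$$

For $t\le1$ the kernel of $N_t$ satisfies $0\le k_t(x,x')\le Ct^{-d/2}\exp(-c|x-x'|^2/t)$. This is the Gaussian bound for elliptic forms on $H^1(\Omega)$ with bounded coefficients [15, Chapter 6]; the divergence theorem turns the boundary term into terms of lower order. The first and third inequalities follow at once. The second follows from

$$\partial_t(N_t1)(x)=H_0\int_{\partial\Omega}k_t(x,\cdot)\le Ct^{-1/2}.$$

If $\Omega$ is smooth and convex, we take $H_0=0$. The constants in (3.8) then depend only on $d$ and on bounds for the inradius and the diameter. Indeed, such domains are uniformly bi-Lipschitz to a ball, so Nash's inequality gives the first bound [4, §2.4]. Next, $N_t1=1$. Finally, $|\cdot-x|^2+2dt$ solves the heat equation and has a nonnegative normal derivative, so that $(N_t|\cdot-x|^2)(x)\le2dt$.

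A general convex domain is an increasing union of smooth convex domains containing $\operatorname{supp}y$. The corresponding solutions converge to $P_ty$ in $L^2$, and the gradient bound passes to the limit. □

*End of the proof of Theorem 3.1.* Let $h=\epsilon^{p/(p+d)}$, and let $z\in Z_E$ satisfy $v_p(z)\le\epsilon$ and $J(z)\le J(\bar z)$. Then $\|z\|\le C$, and

$$\|(g_i(z)-\varphi_i-h)^+\|_{L^1}\le h^{1-p}\epsilon^p=h^{d+1}.$$

Put $t=h^2$ and $z_t=(P_ty,P_tu)\in Z_E$. Lemma 3.5 with $\phi=\varphi_g+h$ gives $|\nabla P_ty|\le\varphi_g+Ch$. The kernel of $P_t$ lies between $0$ and the heat kernel of $\mathbb R^d$. Hence (E2) gives $P_tu\le\varphi_u+Ch$ and $P_ty\le\varphi_y+Ch$.

Moreover $\|P_tu\|_{L^2}\le\|u\|_{L^2}$ and $\|P_ty-y\|_{L^2}\le t\|u\|_{L^2}$. Thus $v_\infty(z_t)\le Ch$ and $J(z_t)\le J(z)+Ch^2$. We conclude that $\omega_p(\epsilon)\le C\omega_\infty(h)+Ch^2\le CR(h)$. □

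**COROLLARY 3.6.** *Assume (E1)–(E4), (Q1), (Q2), (PQ1) and one of the cases of Theorem 3.1. Then, with $R(0)=0$,*

$$\operatorname{err}_q\le CR\big(e_q^{1/(d+1)}\big)\qquad\text{for }q\text{ near }\bar q.$$

*In cases (a) and (b), the quadratic penalty satisfies $\operatorname{err}_\gamma\le C\gamma^{-\theta/(d+2-\theta)}$. In case (a), the exponential penalty satisfies $\operatorname{err}_\kappa\le C_\theta\kappa^\theta$ for every $\theta<\theta_s$.*

*Proof.* The first assertion combines Theorems 2.1 and 3.1.

For the quadratic penalty let $v=v_2(\bar z_\gamma)$. Comparison with $\bar z$ shows that $v\to0$ and

$$\gamma v^2\le J(\bar z)-J(\bar z_\gamma)\le\omega_2(v)\le Cv^{2\theta/(d+2)}.$$

We solve for $v$ and apply (2.3).

For the exponential penalty put $X_i=\kappa\exp((g_i(\bar z_\kappa)-\varphi_i)/\kappa)$. Comparison with $\bar z$ gives $J(\bar z_\kappa)\le J(\bar z)+C\kappa$ and $\int X_i\le C$. Since $((\ln X)^+)^p\le C_pX$, we get $v_p(\bar z_\kappa)\le C_p\kappa|\ln\kappa|$ for every finite $p$. Now apply (2.3) and Theorem 3.1 with $p$ large. □

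**Example 1 (revisited).** In Problem 2 of [9, section 6], $\Omega$ is the unit square, $u_d=0$, and (E2) holds. The bound $\varphi_g$ is piecewise affine and vanishes on a segment. Case (b) applies and gives an algebraic rate in $e_q$.

The computations in [9] penalize the equivalent constraint $(0.01+|\nabla y|^2)^{1/2}\le(0.01+\varphi_g^2)^{1/2}$. If $r$ is its pointwise violation, then $(|\nabla y|-\varphi_g)^+\le r+C\sqrt r$. The function $\omega_1$ of this formulation is therefore at most $\omega_1(C\sqrt\epsilon)$ for $\epsilon\le1$, and the rate remains algebraic.

## 4. Sharpness

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, as well as $\beta>0$ and $s\ge1$. Put

$$L(\epsilon)=\begin{cases}\epsilon^{1-(d-1)/s}\,|\ln\epsilon|^{-2s-10}&\text{if }s\ge d-1,\\1&\text{if }s<d-1.\end{cases}$$

**THEOREM 4.1.** *There are numbers $c_k>0$ with the following property. For every sequence $(\epsilon_k)$ in $(0,1/2)$ there are $y_d\in L^\infty(\Omega)$ and a nonnegative $\varphi_g\in\mathcal C^s$ such that Example 1, with $u_d=0$ and $\varphi_u=\varphi_y=1$, satisfies*

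$$\omega_\infty(\epsilon_k)\ge c_kL(\epsilon_k)\qquad\text{for all }k.$$

The building block is a finite stage of Osgood's arc [14], carrying a function as in Whitney's example [20]. For $n\in\mathbb N$ and $r\in\{1,s\}$ let

$$M_r=M_r(n)=\max_{0\le j\le n}(j+3)^{2r+2}\,3^{j(r+1-d)/d}.$$

**LEMMA 4.2.** *For all $n\ge n_0(d,s)$ there are*

- *a closed, polygonally connected set $K_n$ containing $\mathbb R^d\setminus(-1,2)^d$,*
- *a function $\zeta_n\ge0$ vanishing on $K_n$, and*
- *a function $Y_n\in C^{1,1}(\mathbb R^d)$ with values in $[0,1]$, vanishing outside $(-1,2)^d$,*

*such that, with constants depending only on $d$ and $s$,*

$$\|\zeta_n\|_{\mathcal C^s}\le C,\qquad|\nabla Y_n|\le CM_s\big(\zeta_n+3^{-ns/d}\big),\qquad|D^2Y_n|\le CM_1,\qquad\int_{K_n}Y_n\ge c.$$

*Proof.* We construct closed boxes with two marked opposite vertices, the entry and the exit. The box of level $0$ is $[0,1]^d$, with entry $0$. A box of level $j<n$ is cut perpendicularly to the axis number $1+(j\bmod d)$ into three congruent children, separated by two gaps of relative width $(j+3)^{-2}$.

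The first child inherits the entry of its parent. From its exit a segment, called a link, crosses the gap perpendicularly and ends at the entry of the second child. The second and third children are linked in the same way. The exit of the third child is then the exit of the parent.

Since $\sum_j(j+3)^{-2}<\infty$, the $3^j$ congruent boxes of level $j$ have all sides comparable to $3^{-j/d}$, and their total volume is at least $c$. In the direction of the cut, each child is wider than a gap.

Let $A$ be the union of all marked vertices, all links, the segment from $0$ to $(-1,0,\dots,0)$, and $\mathbb R^d\setminus(-1,2)^d$. Let $K_n$ be the union of $A$ and the boxes of level $n$.

Number these boxes consecutively along the chain. Put $f=(i-1)3^{-n}$ at the entry and $f=i3^{-n}$ at the exit of the $i$th box. Extend $f$ as a constant along each link, and by zero to the rest of $A$. On a box of level $j$ its oscillation is $3^{-j}$. We claim that

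$$|f(x)-f(x')|\le CM_r|x-x'|^{r+1}\qquad\text{for }x,x'\in A,\ r\in\{1,s\}.\tag{4.1}$$

For two points in a box of level $j$ we use downward induction on $j$. For $j=n$ they are marked vertices, and (4.1) is clear. Let $j<n$. If one point lies on one of the two links of the box and the other in an adjacent child, we replace the former by the common vertex. This preserves $f$ and does not increase the distance. Points in the same child are covered by induction, and points on the same link have equal values. In all other cases $|x-x'|\ge c(j+3)^{-2}3^{-j/d}$, and (4.1) follows from the definition of $M_r$.

A point on the additional segment can likewise be replaced by $0$. Points outside $(-1,2)^d$ have distance at least $1$ from the unit cube. This proves (4.1).

Let $Y_n$ be the Whitney extension of $f$ [19, Chapter VI]. Off $A$ it equals $\sum_Qf(p_Q)\chi_Q$, where $(\chi_Q)$ is a Whitney partition of unity and $p_Q\in A$ is nearest to $Q$. By (4.1), $Y_n\in C^{1,1}$, with $|D^2Y_n|\le CM_1$ and

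$$|\nabla Y_n|\le CM_s\operatorname{dist}(\cdot,A)^s\le CM_s\big(\operatorname{dist}(\cdot,K_n)+3^{-n/d}\big)^s .$$

Let $\zeta_n$ be the $s$th power of the regularized distance to $K_n$ [19, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,K_n)^s$, and $|D^k\zeta_n|\le C_k\operatorname{dist}(\cdot,K_n)^{s-k}$ off $K_n$ for all $k$. Hence $\|\zeta_n\|_{\mathcal C^s}\le C$.

On a box of level $n$ the oscillation of $Y_n$ is at most $CM_s3^{-n(s+1)/d}$, which tends to zero. For large $n$ we therefore have $Y_n\ge1/4$ on at least half of these boxes. This gives the last estimate. □

*Proof of Theorem 4.1.* Fix cubes $Q_k=x_k+r_k[-1,2]^d\subset\Omega$, with $r_k\le2^{-k}$, whose projections on the first axis are disjoint. Let $T_k(x)=(x-x_k)/r_k$. Let $n_k$ be the least $n\ge n_0$ with $3^{-ns/d}\le\epsilon_k$. Define

$$\varphi_g=\sum_kr_k^{s+1}\,\zeta_{n_k}\circ T_k,\qquad K=\bigcup_k\big(Q_k\cap T_k^{-1}K_{n_k}\big),\qquad y_d=\mathbf 1_K .$$

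The series converges in $\mathcal C^s$. Each point of $K$ is joined to the exterior of $\Omega$ by a polygonal path on which $\varphi_g=0$: go to $\partial Q_k$, and then leave in the second coordinate direction. Thus every feasible state vanishes on $K$. Consequently $J(z)\ge J(0)$ for all feasible $z$, and $\bar z=0$.

Now take $y=t\,Y_{n_k}\circ T_k$ and $u=-\Delta y$, where $t=c_k'/(M_sM_1^2)$ and $M_r=M_r(n_k)$. If $c_k'$ is small enough, depending only on $r_k,d,s,\beta$, Lemma 4.2 gives

$$y\le1,\qquad u\le1,\qquad|\nabla y|\le\varphi_g+\epsilon_k,$$

and

$$J(0)-J(y,u)\ge ctr_k^d-Ct^2r_k^{d-4}M_1^2\ge\tfrac c2\,tr_k^d .$$

If $s<d-1$, then $d\ge3$, and $M_s$ and $M_1$ are bounded in $n$. If $s\ge d-1$, then $M_1\le(n+3)^4$ and $M_s=(n+3)^{2s+2}3^{n(s+1-d)/d}$. In both cases $1/(M_sM_1^2)\ge cL(\epsilon_k)$, and the assertion follows. □

**COROLLARY 4.3.** *Consider a finite method satisfying (Q1) and (Q2), and a sequence $q^j\to\bar q$. Suppose that one of the following holds:*

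*(a) $s<d-1$, and $(\eta_j)$ is any positive null sequence;*

*(b) $s=d-1$, the method is of power type, and $\eta_j=|\ln e_{q^j}|^{-2d-9}$;*

*(c) $s>d-1$, the method is the exponential penalty, and $\eta_j=\kappa_j^\theta$ with $\theta>1-(d-1)/s$.*

*Then there are data satisfying (E1)–(E3) such that, for infinitely many $j$,*

$$\|\bar z_{q^j}-\bar z\|_Z\ge\eta_j\qquad\text{and}\qquad J(\bar z)-J(\bar z_{q^j})\ge\eta_j .$$

*Proof.* In each case $(\eta_j+e_{q^j})/L(\check e_{q^j})\to0$. Choose increasing indices $j_k$ such that $e_{q^j}<1/8$ and $k(\eta_j+e_{q^j})\le c_kL(\check e_{q^j})$ for $j=j_k$. Apply Theorem 4.1 with $\epsilon_k=\check e_{q^{j_k}}$. For large $k$ the assertion follows from (2.2). □

For $s\ge3$ we have $\theta_s=1-(d-1)/s$. If also $s>d-1$ and (E4) holds, Corollaries 3.6 and 4.3 show that this number is the supremum of the exponents $\theta$ for which the exponential penalty has objective error $O(\kappa^\theta)$ for all data satisfying (E1)–(E3).

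Finally, positivity of the other two bounds cannot simply be dropped.

**PROPOSITION 4.4.** *For every $d\ge2$, the conclusion of Corollary 4.3 holds for any finite method satisfying (Q1), (Q2) and any positive null sequence $(\eta_j)$, with data satisfying (E1) and nonnegative bounds $\varphi_u,\varphi_y,\varphi_g\in C_c^\infty(\mathbb R^d)$.*

*Proof.* It suffices to prove the statement of Theorem 4.1 for such data, with $L=1$. Write $x=(x_1,x')$, and put $\tau=1-x_1^2$ and $\Phi=\tau^{-1}+N|x'|^2\tau^{-4}$. Let $\chi(x')\ge0$ be a smooth cutoff, equal to $1$ for $|x'|\le1/2$ and to $0$ for $|x'|\ge1$. Set $Y=\chi\exp(-\Phi)$ for $\tau>0$, and $Y=0$ otherwise. Then $Y\in C_c^\infty$.

On the set $\{\tau>0,\ |x'|\le\tau^2/N\}$ we have $|\nabla\Phi|^2+|\partial_1^2\Phi|\le C\tau^{-4}$, with $C$ independent of $N\ge2$. Moreover $\Delta_{x'}\Phi=2(d-1)N\tau^{-4}$. For a large fixed $N$ it follows that $\Delta Y\le0$ on this set.

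For all $\tau>0$ we have $|\Delta Y|\le C\exp(-1/(2\tau))$. Hence $\Delta Y\le\vartheta(|x'|)$ everywhere, where $\vartheta(t)=C\exp(-1/(2\sqrt{Nt}))$ for $t>0$ and $\vartheta(t)=0$ for $t\le0$.

Choose a nonnegative $\chi_1\in C_c^\infty((-2,2)^d)$ which equals $1$ where $\Delta Y>0$ and vanishes on a small ball $B$ about $0$. The functions

$$\zeta_h=\chi_1\,\vartheta(|x'|-h),\qquad0<h<1,$$

are uniformly bounded in every $C^k$. They vanish on $B$ and on the tube $|x'|<h$, and $\Delta Y\le\zeta_h+Ch$.

Take cubes $T_k^{-1}[-2,2]^d$ with disjoint projections as before, all in one compact subset of $\Omega$. Let

$$\varphi_u=\sum_k\sigma_k\,\zeta_{h_k}\circ T_k,$$

where $\sigma_k>0$ are so small that the sum is smooth for every choice of $(h_k)$. Let $\varphi_y=0$, and let $0\le\varphi_g\in C_c^\infty(\Omega)$ equal $1$ on the cubes. Put $u_d=0$, and let $y_d$ be $-1$ on the balls $T_k^{-1}B$ and $0$ elsewhere.

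A feasible state is nonpositive, vanishes near $\partial\Omega$, and is subharmonic in the interior of $\{\varphi_u=0\}$. Through the tubes, this open set connects each ball to a neighborhood of $\partial\Omega$. By the strong maximum principle the state vanishes on all the balls. Hence $\bar z=0$.

For a small $t_k>0$ independent of the sequence $(h_k)$, the state $-t_kY\circ T_k$ lowers the objective by some $c_k>0$. It violates only the control constraint, and by at most $C_kh_k$. We choose $h_k\le\epsilon_k/C_k$. □
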